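\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bfseries\sffamily Bilevel Optimization over Approximate Local Minima of a Nonconvex Lower Level: The Optimal Exponent and a Cubic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

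\begin{document}
\maketitle

\begin{abstract}
Methods for bilevel problems with a general nonconvex lower level usually replace that level by its stationarity condition, so they can return a lower-level maximizer. We instead require that the follower cannot improve within a ball of radius $r$. We assume that the upper-level objective is bounded below and has a Lipschitz gradient, that the lower-level gradient has a $\rho$-Lipschitz Jacobian, and that the initial point is approximately second-order stationary for the lower level. Without convexity, a PL condition or a constraint qualification, we compute an $\epsilon$-KKT point of the resulting semi-infinite program at which the follower can gain at most $\rho r^3$ in the ball. For $r=\sqrt{\epsilon/\rho}$ and $m$ lower-level variables, a deterministic method uses $\tilde\cO(m^2\epsilon^{-3})$ gradients and Hessian-vector products. The exponent of $\epsilon$ is optimal, already for $m=1$. A randomized method using full Hessians takes $\tilde\cO(\epsilon^{-3})$ iterations and $\tilde\cO(\epsilon^{-4.5})$ oracle calls, with only polylogarithmic dependence on $m$. The cubic tolerance is sharp up to a constant: reducing it to $10^{-4}\rho r^3$ forces exponentially many calls in $m$. The main tool is a smooth penalty for negative curvature that needs no third derivatives.
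\end{abstract}

\section{Introduction}
In bilevel optimization, a leader chooses $x\in\R^n$ and a follower responds with a minimizer of its own objective. The optimistic formulation is
\begin{equation}\label{blo}\tag{BLO}
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad y\in\argmin_{y'\in\R^m}g(x,y').
\end{equation}
When the follower trains or attacks a neural network, $g(x,\cdot)$ is nonconvex and the constraint must be relaxed. We ask how much of the follower's optimality can be kept while still certifying stationarity for the leader at polynomial cost.

\subsection{Existing Approaches and Their Limitation}
\textbf{Hyper-gradient methods} differentiate through the follower's response \cite{GW}. They seek a zero of
\[
F=\nabla_xf-(\nabla^2_{yx}g)^\top(\nabla^2_{yy}g)^{-1}\nabla_yf,
\]
and they need the lower-level Hessian to remain invertible.

\textbf{Stationarity reformulations} solve
\begin{equation}\label{stat}
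\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad\nabla_yg(x,y)=0 .
\end{equation}
Abolfazli, Sharifi, Fazlyab and Yazdandoost Hamedani \cite{ASFY}, building on \cite{SAYF}, find approximate KKT points of \eqref{stat} from a nearly feasible start with no regularity condition. Their method perturbs $-\nabla f$ so as to control the smooth function $h=\|\nabla_yg\|^2$. However, neither \eqref{stat} nor $h$ changes when $g$ is replaced by $-g$.

\textbf{An example.} Let $n=m=1$, $f=y^2/2$ and $g=y^2/2+2\cos y-xy$. The lower level is coercive, and the regularity condition of \cite{ASFY} holds since $\|\nabla h\|\ge2|\nabla_yg|$. The KKT residual of \eqref{stat} is $(-\nu,\ y+\nu(1-2\cos y))$. If its norm is at most $\epsilon$, then $|y|\le4\epsilon$. Thus all sufficiently accurate KKT points are close to $(0,0)$, where $y$ is a strict local \emph{maximizer} of $g(0,\cdot)$. Moreover, $|F|>1/3$ wherever $\nabla^2_{yy}g>0$. Neither criterion can therefore be met at a lower-level minimizer. Additional multipliers are needed where a branch of minimizers ends.

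\textbf{The local value function.} These multipliers arise from the follower's no-improvement constraints, as in \cite{Mir,YZ}. We impose the constraints on a ball:
\begin{equation}\label{blor}\tag{BLO$_r$}
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad c_w(x,y):=g(x,y)-g(x,y+w)\le0\quad\text{for all }\|w\|\le r .
\end{equation}
For each $r>0$, the feasible set lies between those of \eqref{blo} and \eqref{stat}. The difficulty is that $\max_wc_w$ is a nonconcave maximization. A quadratic model determines its value only up to an error of order $\rho r^3$. This is as large as the feasibility tolerance we want, and too coarse for a descent argument. Penalizing $\lambda_{\min}(\nabla^2_{yy}g)$ directly does not remove the difficulty, since that function is merely Lipschitz.

\subsection{Related Works}
Many guarantees for nonconvex lower levels assume a PL condition \cite{BOME,CXZ} or nondegeneracy of all lower-level critical points \cite{BLPV}. Without such conditions, \cite{ASFY} treats \eqref{stat}, as do general penalty methods with a feasible start \cite{LMX}. Moreau envelope methods \cite{MEHA,AIT} use a proximal parameter small enough to make the inner problem strongly convex. For a smooth unconstrained lower level, their zero-gap set is again the feasible set of \eqref{stat}.

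The work closest in aim is that of Zhang et al.\ \cite{ZYVBL}. They advocate second-order stationarity as a lower-level surrogate and analyze a regularized method with a saddle-escaping inner loop. For min-max problems, Mangoubi and Vishnoi \cite{MV} compute an equilibrium against a greedy second-order adversary at a cost polynomial in the dimension. These works use other solution concepts, so we do not compare rates with them. We know of no earlier method that finds KKT points of \eqref{blor} at cubic tolerance with a cost polynomial in $m$ and $1/\epsilon$.

Several of our ingredients are known. The outer iteration is a trust-region method for an exact penalty \cite{CGT}. The two matrix regularizers come from eigenvalue smoothing \cite{Nes} and matrix regret minimization \cite{ALO}. Fixed-point equations for a Gaussian-averaged Hessian appear in variational inference \cite{OA}, and we use the recursive estimator of \cite{SPIDER}.

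\begin{table}[t]\centering\small
\begin{tabular}{lllll}\toprule
Method & Lower level & Oracle & Iterations & Oracle calls\\\midrule
\cite{ASFY}, with regularity & stationary & products & $\cO(\epsilon^{-3})$ & $\cO(\epsilon^{-3})$\\
\cite{ASFY} & stationary & products & $\cO(\epsilon^{-6})$ & $\cO(\epsilon^{-6})$\\
\cite{LMX} applied to \eqref{stat} & stationary & products & -- & $\tilde\cO(\epsilon^{-4})$\\\midrule
Theorem \ref{thm:det} & local minimum & products & $\cO(m\epsilon^{-3})$ & $\tilde\cO(m^2\epsilon^{-3})$\\
Theorem \ref{thm:rand}(i) & local minimum & Hessians & $\tilde\cO(\epsilon^{-3})$ & $\tilde\cO(\epsilon^{-4.5})$\\
Theorem \ref{thm:rand}(ii) & local minimum & products & $\tilde\cO(\epsilon^{-4.5})$ & $\tilde\cO(\epsilon^{-6.5})$\\
Theorem \ref{thm:low} & local minimum & Hessians & -- & $\Omega(\epsilon^{-3})$\\\bottomrule
\end{tabular}
\caption{Complexity from a nearly feasible start, under the assumptions of each result. Residuals are not squared, so the exponents stated in \cite{ASFY} are doubled. ``Local minimum'' means optimal up to $\rho r^3$ on a ball of radius $r=\sqrt{\epsilon/\rho}$. The notation $\tilde\cO$ hides polylogarithmic factors, including those in $m$.}
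\end{table}

\subsection{Contribution}
Under the assumptions of Section \ref{sec:prelim}, we determine up to a constant the feasibility tolerance at which \eqref{blor} becomes tractable in the oracle model.

At tolerance $\rho r^3$, KKT points can be computed with a number of calls that is independent of $n$ and polylogarithmic in $m$ (Theorem \ref{thm:rand}). For fixed $m$, we determine the number of calls up to a logarithm (Theorems \ref{thm:det} and \ref{thm:low}). The lower bound uses only convex lower levels, so excluding saddles and maximizers does not increase the exponent. At tolerance $10^{-4}\rho r^3$, exponentially many calls are necessary (Theorem \ref{thm:exp}).

The new idea is to let the follower deviate by a \emph{distribution} of displacements, parametrized by a matrix. After a small regularization, the best such deviation is unique and is the fixed point of a contraction. Its value is a smooth function of $(x,y)$ that detects negative curvature. Its gradient is a nonnegative combination of the gradients $\nabla c_w$, which supplies the missing multipliers.

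\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions and Definitions}
Write $z=(x,y)$ and identify $w\in\R^m$ with $(0,w)$. Let $H=\nabla^2_{yy}g$, and let $J=[\nabla^2_{yx}g\ \ H]$ be the Jacobian of $\nabla_yg$. An unmarked $\nabla$ is the gradient in $z$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

\begin{assumption}[Upper-level Objective]\label{as:f}
$\nabla f$ is $L$-Lipschitz, and $f(z_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Lower-level Objective]\label{as:g}
$g$ is twice continuously differentiable, and $J$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}[Initialization and Accuracy]\label{as:0}
$\|\nabla_yg(z_0)\|\le\rho r^2/9$, $H(z_0)\succeq-(\rho r/8)I$, and $0<\epsilon\le\min\{\Delta/(8r),\sqrt{L\Delta}/2\}$.
\end{assumption}
The positive constants $L,\Delta,\rho$ are known to the algorithm. If $g(x_0,\cdot)$ is bounded below, a single lower-level run of the cubic Newton method \cite{NP} produces a suitable $y_0$. Throughout,
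\[
\sigma=\rho r,\qquad N=\frac{L\Delta}{\epsilon^2}+\frac{\Delta^2}{r^2\epsilon^2}\ \ge64 .
\]
A \emph{first-order call} returns the values and gradients of $f$ and $g$ at a point. A \emph{product} returns $J(z)d$ or $J(z)^\top\nu$. A \emph{second-order call} returns the first-order information and the matrix $J(z)$. We count oracle calls and assume exact arithmetic.

\begin{definition}\label{def:kkt}
A point $z$ is an $(r,\delta,\epsilon)$-KKT point if there are finitely many multipliers $\lambda_i\ge0$ and displacements $\|w_i\|\le r$ such that
\begin{align}
&c_w(z)\le\delta\quad\text{for all }\|w\|\le r,\tag{F}\label{F}\\
&\textstyle\|\nabla f(z)+\sum_i\lambda_i\nabla c_{w_i}(z)\|\le\epsilon,\tag{S}\label{S}\\
&\textstyle\sum_i\lambda_ic_{w_i}(z)\ge-\epsilon^2/L.\tag{C}\label{C}
\end{align}
\end{definition}
Condition \eqref{C} is one-sided complementarity: on average, the multipliers are carried by constraints that are nearly active or violated. Our algorithms return the pairs $(\lambda_i,w_i)$ together with $z$.

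\subsection{Relation to the Hyper-gradient}
At a nondegenerate lower-level minimizer, Definition \ref{def:kkt} recovers both standard criteria.

\begin{proposition}\label{prop}
Let Assumption \ref{as:g} hold, and let $z$ be an $(r,\delta,\epsilon)$-KKT point. Suppose that $H(z)\succeq\mu I$, where $\mu\ge\rho r$ and $\mu^2\ge3\rho\|\nabla_yg(z)\|$. Then, at $z$, some $\nu\in\R^m$ satisfies
\[
\frac{\|F\|}{1+\|\nabla^2_{yx}g\|/\mu}\le\|\nabla f+J^\top\nu\|\le2\epsilon+\frac{3\rho\epsilon^2}{\mu L}+\frac{3\rho\|\nabla_yf\|\,\|\nabla_yg\|}{\mu^2}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{pf:prop}.\end{proof}

\section{Proposed Method}
We decrease the merit function
\[
P=f+\alpha\|\nabla_yg\|+\Gamma,\qquad\alpha=9\Delta/(\rho r^2).
\]
Here $\Gamma$ is a \emph{curvature penalty}, that is, a nonnegative differentiable function with two properties:
\begin{itemize}
\item[(P1)] $\Gamma(z_0)\le\Delta$, and $\Gamma(z)\le3\Delta$ implies $H(z)\succeq-\sigma I$.
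\item[(P2)] $\Gamma(z+d)\le\Gamma(z)+\ip{\nabla\Gamma(z)}d+\frac{L_\Gamma}2\|d\|^2$ for all $z$ and $d$.
\end{itemize}
A \emph{representation} of $\nabla\Gamma(z)$ is a finite list of $\lambda_i\ge0$ and $\|w_i\|\le r$ with
\begin{equation}\label{rep}
\textstyle\|\sum_i\lambda_i\nabla c_{w_i}(z)-\nabla\Gamma(z)\|\le\epsilon/8,\qquad\sum_i\lambda_ic_{w_i}(z)\ge-\epsilon^2/(2L).
\end{equation}

\begin{algorithm}[h]
\caption{Bilevel Descent with a Curvature Penalty}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $z_0$, $M=L+\alpha\rho+L_\Gamma$, and the step length $s=\epsilon/(8M)$
\FOR{$k\ge0$}
\STATE Compute $G_k$ with $\|G_k-\nabla f(z_k)-\nabla\Gamma(z_k)\|\le\epsilon/8$
\STATE Find a feasible pair $(d_k,\nu_k)$ with duality gap at most $s\epsilon/8$ for
\[\min_{\|d\|\le s}\ \max_{\|\nu\|\le\alpha}\ \ip{G_k}d+\ip\nu{\nabla_yg(z_k)+J(z_k)d}\]
\STATE $\mathrm{res}_k\gets\|G_k+J(z_k)^\top\nu_k\|+\big(\alpha\|\nabla_yg(z_k)\|-\ip{\nu_k}{\nabla_yg(z_k)}\big)/s$
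\IF{$\mathrm{res}_k\le\epsilon/2$}
\STATE \textbf{return} $z_k$, a representation of $\nabla\Gamma(z_k)$, and the pair $(\lambda_0,-\nu_k/\lambda_0)$, with $\lambda_0$ as in the proof of Lemma \ref{lem:outer}
\ENDIF
\STATE $z_{k+1}\gets z_k+d_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We construct two curvature penalties. Both use the symmetric gain $b_w=\frac12(c_w+c_{-w})$, which approximates $-\frac12w^\top Hw$. Both have a displacement scale $t$ and a regularization weight $\eta\ge4\rho t$.

\paragraph{The coordinate penalty.}
Let $\eta=\sigma/(20\sqrt m)$ and $t=\eta/(4\rho)$. The columns of $tS$, for $S\in\R^{m\times m}$, are the displacements:
\begin{equation}\label{Qdet}
\psi(z,S)=t^{-2}\sum_{i=1}^mb_{tSe_i}(z),\qquad Q(z)=\max_{\|S\|_F\le1}\{\psi(z,S)+\eta\tr S\}.
\end{equation}
Set $\Gamma=2\Delta\,\chi(8Q/\sigma-1)$, where $\chi(0)=0$ and $\chi'(u)=\min\{1,\max\{0,u\}\}$. We will show that $L_\Gamma=2000m\Delta/r^2$ is valid.

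To evaluate $Q$, put $R(S)=\psi(z,S)+\frac12\ip S{H(z)S}$ and iterate the map
\begin{equation}\label{T}
T(S)=\argmax_{\|V\|_F\le1}\ \big\{-\tfrac12\ip V{H(z)V}+\ip{\eta I+\nabla_SR(S)}V\big\}.
\end{equation}
This is a trust-region subproblem. A linear tilt of a single displacement can be orthogonal to the lowest eigenspace of $H$, and the maximizer is then unstable. The matrix tilt $\eta I$ acts on every eigenvector, and this makes $T$ a contraction.

\paragraph{The Gaussian penalty.}
To remove the polynomial dependence on $m$, we use random displacements. Let $\ell$ be the logarithmic parameter of Theorem \ref{thm:rand}, and let $\eta=\sigma/(4\ell)$, $t\le\eta/(4\rho)$ and $\xi\sim\mathcal N(0,I_m)$. Define
\begin{equation}\label{Qg}
\begin{gathered}
\psi(z,S)=t^{-2}\,\E\,b_{tS\xi}(z),\\
Q(z)=\max_{X\succeq0,\ \tr X\le1}\Big\{\psi(z,X^{1/2})-\frac\sigma2\tr X-\eta\tr(X\log X-X)\Big\}.
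\end{gathered}
\end{equation}
Set $\Gamma=\beta Q$ with $\beta=4\Delta/\eta$, and $L_\Gamma=2\beta\rho/t$. For symmetric $A$, let
\[
E_A=\exp\Big(-\frac{A+\sigma I}{2\eta}\Big),\qquad X_A=\frac{E_A}{\max\{1,\tr E_A\}},\qquad S_A=X_A^{1/2}.
\]
We will show that the maximizer in \eqref{Qg} is $X_{A(z)}$, where $A(z)$ is the unique solution of
\begin{equation}\label{fix}
A=\E\,H(z+tS_A\xi).
\end{equation}

\paragraph{Sampling the Gaussian penalty.}
Let $\tau=\epsilon/(16\beta\rho)=\epsilon r/(256\ell\Delta)$ and
\[
U(z,S,\xi)=(U^1,U^2)=\Big(\frac{\nabla b_{tS\xi}(z)}{\rho t^2},\ \frac{H(z+tS\xi)-H(z)}{\rho t}\Big).
\]
At iteration $k$ we hold a matrix $S_k$ and an estimate $\hat U_k$ of $\E_\xi U(z_k,S_k,\xi)$. If $\lceil1/\tau\rceil$ divides $k$, then $\hat U_k$ is an average over $B_0=\lceil5000\ell^3/\tau^2\rceil$ fresh samples. Otherwise, $\hat U_k-\hat U_{k-1}$ is the average of $U(z_k,S_k,\xi)-U(z_{k-1},S_{k-1},\xi)$ over $B=\lceil5000\ell^3/\tau\rceil$ fresh samples. We use $G_k=\nabla f(z_k)+\beta\rho\,\hat U^1_k$, with one of two choices of $S_k$.
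\begin{itemize}
\item[(i)] \emph{Hessian version.} Take $t=\eta/(4\rho)$ and $S_k=S_{A_k}$, where $A_0=H(z_0)$ and $A_{k+1}=H(z_k)+\rho t\,\hat U_k^2$. Each iteration thus takes one step on \eqref{fix}.
\item[(ii)] \emph{Matrix-free version.} Take $t=\tau\eta/(4\rho)$ and $A_k=H(z_k)$. Let $S_k$ be a Taylor polynomial of $\exp(-(A_k+\sigma I)/(4\eta))$ with operator-norm error at most $e^{-\ell}$. It is only applied to vectors, and $U^2$ is not computed.
\end{itemize}

\section{Convergence Analysis}
In both theorems below, the returned point also satisfies
\begin{equation}\label{sosp}
\|\nabla_yg(z)\|\le\rho r^2/3,\qquad\nabla^2_{yy}g(z)\succeq-\rho rI .
\end{equation}
The constants hidden in the two theorems are absolute.

\begin{theorem}\label{thm:det}
Suppose that Assumptions \ref{as:f}--\ref{as:0} hold. With the coordinate penalty, Algorithm \ref{alg} returns an $(r,\rho r^3,\epsilon)$-KKT point with at most $2m+1$ displacements after
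\[
\cO\Big(\frac{L\Delta}{\epsilon^2}+\frac{m\Delta^2}{r^2\epsilon^2}\Big)
\]
iterations. The method is deterministic, and each iteration uses $m$ products and $\cO(m\log N)$ first-order calls.
\end{theorem}
\begin{proof}See Appendix \ref{pf:det}.\end{proof}

\begin{theorem}\label{thm:rand}
Suppose that Assumptions \ref{as:f}--\ref{as:0} hold. Let $p\in(0,1)$, and let $C$ be a sufficiently large absolute constant. With probability at least $1-p$, Algorithm \ref{alg} with the Gaussian penalty returns an $(r,\rho r^3,\epsilon)$-KKT point at the following cost.
\begin{itemize}
\item[(i)] With $\ell=C\log(mN/p)$, the Hessian version takes $\cO(\ell^2N)$ iterations and $\cO(\ell^6N^{3/2})$ second-order calls.
\item[(ii)] Suppose also that $\|J\|\le L_g$ everywhere, and let $\kappa=1+L_g/(\rho r)$. With $\ell=C\log(m\kappa N/p)$, the matrix-free version takes $\cO(\ell^3N^{3/2})$ iterations and $\cO(\ell^8\kappa N^2)$ first-order calls and products.
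\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{pf:rand}.\end{proof}

\begin{corollary}
Under the premises of these theorems, let $r=\sqrt{\epsilon/\rho}$ and keep $L,\Delta,\rho,L_g$ fixed. The output satisfies $\|\nabla_yg\|\le\epsilon$ and $\nabla^2_{yy}g\succeq-\sqrt{\rho\epsilon}\,I$. The three methods use $\tilde\cO(m^2\epsilon^{-3})$, $\tilde\cO(\epsilon^{-4.5})$ and $\tilde\cO(\epsilon^{-6.5})$ calls, respectively.
\end{corollary}
\begin{proof}
Substitute $N=L\Delta\epsilon^{-2}+\rho\Delta^2\epsilon^{-3}$ and $\kappa=1+L_g/\sqrt{\rho\epsilon}$, and use \eqref{sosp}.
\end{proof}

\begin{remark}
In the squared-residual convention of \cite{ASFY}, $\epsilon^{-3}$ iterations become $\epsilon^{-1.5}$. This is the exponent obtained there for \eqref{stat} under a regularity condition. Our iterations are more expensive, since theirs use a single product.
\end{remark}

\section{Lower Bounds}
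Both results apply to randomized algorithms with second-order calls. We count the output $z$ as a query. In Theorem \ref{thm:exp} we also count the points $z+w_i$ of the returned list.

\begin{theorem}\label{thm:low}
Let $L,\Delta,\rho,r>0$, and let $\epsilon$ be as in Assumption \ref{as:0}. An algorithm that finds an $(r,\rho r^3,\epsilon)$-KKT point with probability greater than $1/2$ on every instance of Assumptions \ref{as:f}--\ref{as:0}, for every $n$, needs $\Omega(N)$ calls. This remains true when $m=1$, $g(x,\cdot)$ is convex, and $y_0$ minimizes $g(x_0,\cdot)$.
\end{theorem}
\begin{proof}See Appendix \ref{pf:low}.\end{proof}

\begin{theorem}\label{thm:exp}
Let $\delta\le10^{-4}\rho r^3$, $\epsilon\le Lr/8$ and $\Delta\ge Lr^2/32$. Consider the instances of Assumptions \ref{as:f} and \ref{as:g} in which $n=1$ and $y_0$ globally minimizes $g(x_0,\cdot)$. An algorithm that returns an $(r,\delta,\epsilon)$-KKT point and its list with probability greater than $1/2$ on each of them needs at least $\frac12e^{4m/9}$ calls.
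\end{theorem}
\begin{proof}See Appendix \ref{pf:exp}.\end{proof}

\section{Conclusion}
Under Assumptions \ref{as:f}--\ref{as:0}, a bilevel method can certify stationarity for the leader while keeping the follower optimal up to $\rho r^3$ on a ball of radius $r$. The order of this tolerance cannot be improved at subexponential cost, and our oracle complexity is optimal up to a logarithm for fixed $m$. The guarantee is a KKT condition and does not imply optimality for the leader. We do not know whether the total call counts in Theorem \ref{thm:rand} are optimal among bounds that are polylogarithmic in $m$.

\appendix
\section{Proofs}
We begin with three lemmas that apply to both penalties.

\begin{lemma}\label{lem:cut}
Under Assumption \ref{as:g}, the following hold for all $z,z',w,w'$.
\begin{itemize}
\item[(a)] $|c_w+\nabla_yg^\top w+\frac12w^\top Hw|\le\frac\rho6\|w\|^3$ and $\|\nabla c_w+J^\top w\|\le\frac\rho2\|w\|^2$.
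\item[(b)] The value, gradient and Hessian of $w\mapsto b_w(z)+\frac12w^\top H(z)w$ have norms at most $\frac\rho6\|w\|^3$, $\frac\rho2\|w\|^2$ and $\rho\|w\|$, respectively.
\item[(c)] $\|\nabla b_w(z)-\nabla b_{w'}(z')\|\le\rho\|w\|\|z-z'\|+\frac\rho2(\|w\|+\|w'\|)\|w-w'\|$. In particular, $\|\nabla b_w\|\le\frac\rho2\|w\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\nabla c_w(z)=-\int_0^1J(z+uw)^\top w\,du$. This identity and Taylor's formula give (a). The function in (b) vanishes with its gradient at $0$. Its Hessian is $H(z)-\frac12[H(z+w)+H(z-w)]$, which has norm at most $\rho\|w\|$, and integration gives the other two bounds. For (c), the integral identity shows that $\nabla b_w$ is $\rho\|w\|$-Lipschitz in $z$. Its Jacobian in $w$ is $-\frac12[J(z+w)-J(z-w)]^\top$, of norm at most $\rho\|w\|$. Integrate this along the segment from $w$ to $w'$.
\end{proof}

By (c) and Cauchy--Schwarz, both functions $\psi$ satisfy, for $\|S\|_F,\|S'\|_F\le1$,
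\begin{equation}\label{psilip}
\|\nabla\psi(z,S)\|\le\rho/2,\qquad\|\nabla\psi(z,S)-\nabla\psi(z',S')\|\le a\|z-z'\|+\rho\|S-S'\|_F .
\end{equation}
Here $a=\rho\sqrt m/t$ for \eqref{Qdet} and $a=\rho/t$ for \eqref{Qg}. In both cases, let $\phi(z,S)$ be the function maximized in the definition of $Q$, with $S=X^{1/2}$ in \eqref{Qg}.

\begin{lemma}\label{lem:env}
Suppose that for every $z$ there is an admissible $S(z)$ such that
\begin{equation}\label{growth}
\phi(z,S)\le\phi(z,S(z))-\tfrac\eta4\|S-S(z)\|_F^2\quad\text{for all admissible }S.
\end{equation}
Then $Q$ is differentiable, $\nabla Q(z)=\nabla\psi(z,S(z))$, and
\[
|Q(z+d)-Q(z)-\ip{\nabla Q(z)}d|\le\tfrac12(a+2\rho^2/\eta)\|d\|^2 .
\]
\end{lemma}
\begin{proof}
Let $v=\nabla\psi(z,S(z))$ and $u=\|S-S(z)\|_F$. By \eqref{psilip} and \eqref{growth},
\[
\phi(z+d,S)\le Q(z)-\tfrac\eta4u^2+\ip vd+\rho u\|d\|+\tfrac a2\|d\|^2 .
\]
Maximizing over $u$ gives the upper bound. The lower bound follows from $Q(z+d)\ge\phi(z+d,S(z))\ge Q(z)+\ip vd-\frac a2\|d\|^2$.
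\end{proof}

\begin{lemma}\label{lem:outer}
Let $\Gamma$ be a curvature penalty. If Algorithm \ref{alg} reaches $z_k$ and $G_0,\dots,G_{k-1}$ have the required accuracy, then $\Gamma(z_k)\le3\Delta$ and $k\le K:=192\Delta M/\epsilon^2$. If it stops there, $G_k$ is accurate and \eqref{rep} holds, then the output is an $(r,\rho r^3,\epsilon)$-KKT point satisfying \eqref{sosp}.
\end{lemma}
\begin{proof}
We omit the iteration index. The dual value of $\nu$ is
\[
\ip\nu{\nabla_yg}-s\|G+J^\top\nu\|=\alpha\|\nabla_yg\|-s\,\mathrm{res}.
\]
The bound on the duality gap therefore gives
\[
\ip Gd+\alpha\|\nabla_yg+Jd\|\le\alpha\|\nabla_yg\|-s\,\mathrm{res}+s\epsilon/8 .
\]
We also have $\|\nabla_yg(z+d)\|\le\|\nabla_yg+Jd\|+\rho s^2/2$. If $\mathrm{res}>\epsilon/2$, then Assumption \ref{as:f} and (P2) yield
\[
P(z+d)-P(z)\le-\tfrac{s\epsilon}2+\tfrac{s\epsilon}8+\tfrac{s\epsilon}8+\tfrac{Ms^2}2\le-\tfrac{s\epsilon}8 .
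\]
By Assumption \ref{as:0} and (P1), $P(z_0)-\inf f\le3\Delta$. Hence $k\le24\Delta/(s\epsilon)=K$, and both $\Gamma(z_k)$ and $\alpha\|\nabla_yg(z_k)\|$ are at most $3\Delta$. This proves \eqref{sosp}. Lemma \ref{lem:cut}(a) then gives $c_w\le(\frac13+\frac12+\frac16)\rho r^3$ for $\|w\|\le r$, which is \eqref{F}.

Both terms of $\mathrm{res}$ are nonnegative. At termination, therefore,
\[
\|\nabla f+\nabla\Gamma+J^\top\nu\|\le5\epsilon/8,\qquad\ip\nu{\nabla_yg}\ge-s\epsilon/2\ge-\epsilon^2/(16L).
\]
For $w_0=-\nu/\lambda_0$, Lemma \ref{lem:cut}(a) gives
\[
\|\lambda_0\nabla c_{w_0}-J^\top\nu\|\le\frac{\rho\alpha^2}{2\lambda_0},\qquad
|\lambda_0c_{w_0}-\ip\nu{\nabla_yg}|\le\frac{|\nu^\top H\nu|}{2\lambda_0}+\frac{\rho\alpha^3}{6\lambda_0^2}.
\]
Choose $\lambda_0\ge\alpha/r$ so that these bounds are at most $\epsilon/8$ and $\epsilon^2/(4L)$, respectively. This takes at most one product. Combining with \eqref{rep} proves \eqref{S} and \eqref{C}.
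\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}
Let $\nu=-\sum_i\lambda_iw_i$, $V=\sum_i\lambda_i\|w_i\|^2$ and $v=(v_x,v_y)=\nabla f+J^\top\nu$. By Lemma \ref{lem:cut}(a) and \eqref{S}, $\|v\|\le\epsilon+\rho V/2$. Since $\mu\ge\rho r$, the same lemma gives $c_w\le-\nabla_yg^\top w-\frac\mu3\|w\|^2$ for $\|w\|\le r$. Thus \eqref{C} implies
\[
V\le\tfrac3\mu\big(\epsilon^2/L+\|\nabla_yg\|\,\|\nu\|\big).
\]
From $H\nu=v_y-\nabla_yf$ we get $\|\nu\|\le(\|v\|+\|\nabla_yf\|)/\mu$. After substitution into the bound on $\|v\|$, the coefficient of $\|v\|$ on the right is $3\rho\|\nabla_yg\|/(2\mu^2)\le1/2$. Rearranging proves the second inequality. The first follows from $F=v_x-(\nabla^2_{yx}g)^\top H^{-1}v_y$.\qed

\subsection{Proof of Theorem \ref{thm:det}}\label{pf:det}
\paragraph{The map $T$ is a contraction.}
Fix $z$, and recall that $\rho t=\eta/4$. Apply Lemma \ref{lem:cut}(b) to each column. On the unit Frobenius ball, it shows that $|R|\le\eta/24$, that $\|\nabla_SR\|_F\le\eta/8$, and that $\nabla_SR$ is $\eta/4$-Lipschitz.

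Let $Y=\eta I+\nabla_SR(S)$, and let $V$ be a maximizer in \eqref{T}. By the characterization of global trust-region solutions \cite{MS}, there is $\lambda\ge0$ with
\[
(H+\lambda I)V=Y,\qquad H+\lambda I\succeq0,\qquad\lambda(1-\|V\|_F^2)=0 .
\]
If $u$ is a unit eigenvector of $H+\lambda I$ with eigenvalue $\gamma$, then
$\gamma\ge\gamma\|u^\top V\|=\|u^\top Y\|\ge7\eta/8$.
Hence $H+\lambda I\succeq\frac{7\eta}8I$.

Let $\phi_S$ be $\phi(z,\cdot)$ with $R$ replaced by its linearization at $S$. Up to a constant, this is the objective in \eqref{T}. For $\|W\|_F\le1$,
\begin{equation}\label{tr}
\phi_S(W)\le\phi_S(W)+\tfrac\lambda2(1-\|W\|_F^2)\le\phi_S(V)-\tfrac{7\eta}{16}\|W-V\|_F^2 ,
\end{equation}
because the middle expression is a strongly concave quadratic maximized at $V$. In particular, $V$ is unique. Write \eqref{tr} for $(S,W)=(S,T(S'))$ and for $(S',T(S))$, and add. This gives
\[
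\tfrac{7\eta}8\|T(S)-T(S')\|_F\le\|\nabla_SR(S)-\nabla_SR(S')\|_F\le\tfrac\eta4\|S-S'\|_F .
\]
Thus $T$ is a $2/7$-contraction. Let $S(z)$ be its fixed point. Since
\begin{equation}\label{model}
|\phi(z,W)-\phi_S(W)|\le\tfrac\eta8\|W-S\|_F^2,
\end{equation}
inequality \eqref{tr} at $S=V=S(z)$ implies \eqref{growth}.

\paragraph{$\Gamma$ is a curvature penalty.}
The maximum of $-\frac12\ip S{HS}$ on the unit ball is $\frac12\max\{0,-\lambda_{\min}(H)\}$. It differs from $Q$ by at most $\eta\sqrt m+\eta/24\le\sigma/16$. Hence $Q(z_0)\le\sigma/8$ and $\Gamma(z_0)=0$. Since $\chi(u)\ge u-\frac12$, the bound $\Gamma\le3\Delta$ implies $Q\le3\sigma/8$, and so $\lambda_{\min}(H)\ge-7\sigma/8$. This proves (P1).

Next, $Q$ is $\rho/2$-Lipschitz, $0\le\chi'\le1$, and $\chi(u+v)\le\chi(u)+\chi'(u)v+v^2/2$. By Lemma \ref{lem:env}, (P2) holds with the constant
\[
\frac{16\Delta}\sigma\Big(\frac{80\rho m}r+\frac{40\rho\sqrt m}r\Big)+\frac{32\Delta}{r^2}\le\frac{2000m\Delta}{r^2}.
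\]

\paragraph{Computing the gradient and its representation.}
Let $\theta=\epsilon r/(192\Delta)<1$. Starting from $0$, $\cO(\log N)$ applications of $T$ give $S'$ with $\|S'-S(z)\|_F\le\theta$. Each application uses $2m$ first-order calls once $J(z)$ is known. Put $\hat S=T(S')$ and $\hat Q=\phi(z,\hat S)$. Then $\|\hat S-S(z)\|_F\le\theta$. From $\phi_{S'}(\hat S)\ge\phi_{S'}(S(z))$ and \eqref{model},
\[
0\le Q-\hat Q\le5\eta\theta^2/8\le\sigma\theta/8 .
\]
Let $\hat\beta=(16\Delta/\sigma)\chi'(8\hat Q/\sigma-1)$. By \eqref{psilip},
\[
\|\hat\beta\nabla\psi(z,\hat S)-\nabla\Gamma(z)\|\le\tfrac{16\Delta}\sigma\cdot\tfrac32\rho\theta=\epsilon/8 .
\]
This provides $G_k$. For the representation, take the displacements $\pm t\hat Se_i$, each with multiplier $\hat\beta/(2t^2)$. The two sums in \eqref{rep} are then $\hat\beta\nabla\psi(z,\hat S)$ and $\hat\beta\psi(z,\hat S)$. The second is nonnegative, because $\hat\beta>0$ implies $\psi(z,\hat S)>\sigma/8-\eta\sqrt m>0$. Lemma \ref{lem:outer} with $M=\cO(L+m\Delta/r^2)$ completes the proof.\qed

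\subsection{Proof of Theorem \ref{thm:rand}}\label{pf:rand}
Several steps require $e^{-\ell}$ times a fixed polynomial in $\ell,m,N,1/p$ to be at most one. In version (ii), the polynomial may also involve $\kappa$. All these requirements hold when $C$ is large enough.

\paragraph{Step 1: Entropy inequalities.}
For $X\succeq0$ and $Y\succ0$ of trace at most one, let
\[
D(X\|Y)=\tr(X\log X-X\log Y-X+Y),
\]
which is convex in $X$. We have
\begin{equation}\label{ent}
\|X^{1/2}-Y^{1/2}\|_F^2\le D(X\|Y),\qquad\|X-Y\|_*\le2\|X^{1/2}-Y^{1/2}\|_F .
\end{equation}
For the first inequality, let $(x_i,u_i)$ and $(y_j,v_j)$ be the eigenpairs of $X$ and $Y$. The bound $\log u\le u-1$ at $u=\sqrt{y_j/x_i}$ gives $x_i\log(x_i/y_j)-x_i+y_j\ge(\sqrt{x_i}-\sqrt{y_j})^2$, which also holds when $x_i=0$. Sum these inequalities with the weights $\ip{u_i}{v_j}^2$. For the second, $X-Y$ is the symmetric part of $(X^{1/2}-Y^{1/2})(X^{1/2}+Y^{1/2})$, and H\"older's inequality applies.

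For symmetric $A$, define
\[
\Phi_A(X)=-\tfrac12\ip{A+\sigma I}X-\eta\tr(X\log X-X)=\eta\tr E_A-\eta D(X\|E_A).
\]
With $Z=\max\{1,\tr E_A\}$, substitution gives, for every admissible $X$,
\begin{equation}\label{gibbs}
\Phi_A(X_A)-\Phi_A(X)=\eta D(X\|X_A)+\eta(\tr X_A-\tr X)\log Z\ge\eta D(X\|X_A).
\end{equation}
The inequality holds because $\tr X_A=1$ whenever $Z>1$. Add \eqref{gibbs} for $(A,X_{A'})$ and for $(A',X_A)$. By \eqref{ent},
\[
2\eta\|S_A-S_{A'}\|_F^2\le\tfrac12\ip{A-A'}{X_{A'}-X_A}\le\|A-A'\|\,\|S_A-S_{A'}\|_F .
\]
Therefore
\begin{equation}\label{Slip}
\|S_A-S_{A'}\|_F\le\|A-A'\|/(2\eta).
\end{equation}

\paragraph{Step 2: The inner problem has a stable global maximizer.}
Let $\bar H(z,S)=\E H(z+tS\xi)$. Since $\E\|S\xi\|\le\|S\|_F$,
\begin{equation}\label{Hlip}
\|\bar H(z,S)-\bar H(z',S')\|\le\rho\|z-z'\|+\rho t\|S-S'\|_F .
\end{equation}
By \eqref{Slip} and $\rho t\le\eta/4$, the map $A\mapsto\bar H(z,S_A)$ is a $1/8$-contraction. Thus \eqref{fix} has a unique solution $A(z)$. With $S(z)=S_{A(z)}$, it satisfies
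\begin{equation}\label{Alip}
\|A(z)-H(z)\|\le\rho t\|S(z)\|_F,\qquad\|A(z)-A(z')\|\le2\rho\|z-z'\| .
\end{equation}

We use Gaussian interpolation \cite[Section 7.2]{Ver}. Let $\varphi$ be $C^2$ with polynomially bounded derivatives, and let $w_u\sim\mathcal N(0,(1-u)\Sigma_0+u\Sigma_1)$. Then
\[
\tfrac d{du}\E\varphi(w_u)=\tfrac12\ip{\E\nabla^2\varphi(w_u)}{\Sigma_1-\Sigma_0}.
\]
Fix $z$ and an admissible $X$, and write $A=A(z)$ and $X_u=(1-u)X_A+uX$. By symmetry of $\xi$, $\psi(z,S)=t^{-2}(g(z)-\E g(z+tS\xi))$. Consequently,
\[
\psi(z,X^{1/2})-\psi(z,S_A)+\tfrac12\ip A{X-X_A}
=-\tfrac12\int_0^1\ip{\bar H(z,X_u^{1/2})-\bar H(z,S_A)}{X-X_A}\,du .
\]
Let $D=D(X\|X_A)$. Convexity gives $D(X_u\|X_A)\le D$. By \eqref{ent} and \eqref{Hlip}, the right-hand side is at most $\frac12\cdot\rho t\sqrt D\cdot2\sqrt D=\rho tD$. Adding \eqref{gibbs}, we obtain
\[
\phi(z,X^{1/2})-\phi(z,S_A)\le-(\eta-\rho t)D\le-\tfrac{3\eta}4\|X^{1/2}-S_A\|_F^2 .
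\]
This proves \eqref{growth}. Since $\rho/t+2\rho^2/\eta\le2\rho/t$, Lemma \ref{lem:env} gives (P2) with $L_\Gamma=2\beta\rho/t$.

\paragraph{Step 3: Property (P1).}
Taking $X=0$ shows that $Q\ge0$. For $\|S\|_F\le1$ we have $\E\|S\xi\|^3\le\sqrt3$. Lemma \ref{lem:cut}(b) therefore gives $|Q-\max\Phi_H|\le\eta/8$. The value $\max\Phi_H$ is $\eta\tr E_H$ if $\tr E_H\le1$, and $\eta(1+\log\tr E_H)$ otherwise.

At $z_0$ we have $H+\sigma I\succeq\frac\sigma2I$, so $\tr E_H\le me^{-\ell}\le1/8$ and $\Gamma(z_0)\le\Delta$. Also, $\Gamma\le3\Delta$ means $Q\le3\eta/4$, and hence
\begin{equation}\label{trace}
\Gamma(z)\le3\Delta\quad\Longrightarrow\quad\tr E_{H(z)}\le7/8\quad\Longrightarrow\quad H(z)\succ-\sigma I .
\end{equation}

\paragraph{Step 4: Tracking the maximizer.}
Call iteration $k$ \emph{accurate} if each computed component of $\hat U_k$ is within $\tau$ of the corresponding component of $\E_\xi U(z_k,S_k,\xi)$. We show by induction that, if all iterations before $k$ are accurate, then
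\begin{equation}\label{inv}
\|A_k-A(z_k)\|\le\eta\tau,\quad\|S_k\|_F\le1,\quad\|S_k-S(z_k)\|_F\le\tfrac\tau2,\quad\|S_k-S_{k-1}\|_F\le\tau .
\end{equation}
The last bound is needed only for $k\ge1$. If iteration $k$ is also accurate, then \eqref{inv} and \eqref{psilip} bound the error of $G_k$ by $\frac32\beta\rho\tau\le\epsilon/8$. Note also that $s\le\epsilon/(8L_\Gamma)=t\tau$.

\emph{Version (i).} By \eqref{Alip}, $A(z_0)+\sigma I\succeq\frac\sigma2I$. Hence $\|S(z_0)\|_F^2\le me^{-\ell}\le\tau^2$, and \eqref{Alip} gives the first bound for $k=0$. The second bound always holds, and the third follows from the first by \eqref{Slip}. If iteration $k$ is accurate, then \eqref{Hlip} gives
\[
\|A_{k+1}-A(z_k)\|\le\rho t\tau+\rho t\tau/2=\tfrac38\eta\tau .
\]
Moreover, $\|A(z_{k+1})-A(z_k)\|\le2\rho s\le\eta\tau/2$. This proves the first bound for $k+1$. The last follows from $\|A_{k+1}-A_k\|\le\frac{11}8\eta\tau$ and \eqref{Slip}.

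\emph{Version (ii).} By \eqref{Alip}, $\|A_k-A(z_k)\|\le\rho t=\eta\tau/4$. By Lemma \ref{lem:outer} and \eqref{trace}, $S_{A_k}=E_{A_k}^{1/2}$ and $\|S_{A_k}\|_F^2\le7/8$. Hence $\|S_k-S_{A_k}\|_F\le\sqrt m\,e^{-\ell}\le\tau/16$, which gives the second bound. The other two follow from \eqref{Slip} and $\|A_k-A_{k-1}\|\le\rho s\le\eta\tau/4$.

\paragraph{Step 5: Concentration.}
For $q\ge2$, matrix martingale differences $Y_j$ satisfy
\[
\textstyle\big(\E\|\sum_jY_j\|_{S_q}^q\big)^{2/q}\le(q-1)\sum_j\big(\E\|Y_j\|_{S_q}^q\big)^{2/q},
\]
where $\|\cdot\|_{S_q}$ is the Schatten norm. This follows by iterating \cite[Proposition 4.3]{HNTW}. Take $q=\ell\ge\log m$ and write $[Y]=(\E\|Y\|^\ell)^{1/\ell}$. For vectors of any dimension and for $m\times m$ matrices, we obtain
\[
\textstyle[\sum_jY_j]^2\le e^2\ell\sum_j[Y_j]^2 .
\]

For $q\ge2$ we have $(\E\|S\xi\|^q)^{1/q}\le\sqrt q\,\|S\|_F$. Since $\|U^1\|\le\frac12\|S\xi\|^2$ and $\|U^2\|\le\|S\xi\|$, both components satisfy $[U^i]\le\ell$. By Lemma \ref{lem:cut}(c) and Assumption \ref{as:g}, the two components of $U(z,S,\xi)-U(z',S',\xi)$ have norms at most
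\[
\|S\xi\|\frac{\|z-z'\|}t+\frac{\|S\xi\|+\|S'\xi\|}2\|(S-S')\xi\|
\quad\text{and}\quad
\frac{2\|z-z'\|}t+\|(S-S')\xi\| .
\]
For consecutive iterates satisfying \eqref{inv}, each therefore has $[\,\cdot\,]\le3\ell\tau$, conditionally on the past.

The error of $\hat U_k$ is the sum of the centered sample terms since the last restart. Multiply the ter
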